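# Adaptive forward-reflected-backward splitting for unbounded linear operators: a logarithmic gap in the Denjoy–Carleman condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The forward-reflected-backward algorithm of Hieu, Anh and Muu computes its stepsizes without knowing the Lipschitz constant of the forward operator. We ask whether this constant has to be finite. We treat the case where the backward operator is $\gamma I$, $\gamma>0$, and the forward operator is affine with a maximally monotone, possibly unbounded, linear part $S$. Errors are measured in a negative-order norm $\|(I+S)^{-q}\cdot\|$. Let $\ell_k\ge1$ be nondecreasing with $\ell_{k^2}\le2\ell_k$. We prove that the algorithm converges for all $S$, all initial stepsizes and all initial residuals with $\|S^kr_0\|^{1/k}=O(k\ell_k)$ if and only if $\sum 1/(k\ell_k\log k)=\infty$. The logarithm appears only when adaptivity and non-normality are both present. The Denjoy–Carleman condition $\sum1/(k\ell_k)=\infty$ suffices when $S$ is normal. It also suffices for every $S$, with convergence in norm, when suitable diminishing stepsizes are prescribed.

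**Keywords** Forward-reflected-backward method · Adaptive stepsize · Unbounded operator · Quasi-analytic vector

**Mathematics Subject Classification** 65J10 · 47H05 · 47B44 · 26E10

## 1 Introduction

Let $H$ be a real Hilbert space. We study the variational inclusion

$$\text{Find } x^\dagger\in H \text{ such that } 0\in(A+B)(x^\dagger) \tag{VI}$$

in a case where $B$ need not have a Lipschitz constant, even locally. Namely,

$$A=\gamma I,\qquad B(x)=Sx-b, \tag{L}$$

where $\gamma>0$, $b\in H$, and $S:D(S)\subset H\to H$ is linear and maximally monotone. Two models lead to (L).

Firstly, let $G$ be a closed, densely defined operator, such as a gradient. The quadratically regularized saddle point problem with coupling $\langle Gu,v\rangle$ has the form (L) with $S(u,v)=(G^*v,-Gu)$. This operator is skew-adjoint, hence normal.

Secondly, stationary transport equations have the form (L). The simplest is $\gamma x-x'=b$ in $L^2(0,\infty)$, where $S=-d/dt$ has domain $H^1(0,\infty)$. The boundary makes this operator non-normal.

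The forward–backward method (Lions and Mercier 1979) is usually analysed for cocoercive $B$. The method of Tseng (2000) needs only a monotone Lipschitz operator, at the cost of a second evaluation. Malitsky and Tam (2020) avoided that evaluation with the forward-reflected-backward splitting method

$$x_{n+1}=(I+\lambda_nA)^{-1}\big(x_n-\lambda_nB(x_n)-\lambda_{n-1}(B(x_n)-B(x_{n-1}))\big). \tag{FRBSM}$$

Hieu et al. (2021) equipped it with an explicit nonincreasing stepsize rule, recalled in Algorithm 3.1 below. For $L$-Lipschitz $B$ they proved weak convergence, and R-linear convergence when $A$ is strongly monotone. Their Remark 3.1 shows that the stepsizes stay above $\min\{\lambda_0,\mu/L\}$, and presents this as an advantage over prescribed diminishing stepsizes.

The constant $L$ occurs only in their proofs. For unbounded $S$ and smooth data the algorithm still runs, and it may generate diminishing stepsizes by itself. *For which data do these stepsizes carry the iterates to the solution?*

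Recent variants of (FRBSM) allow locally Lipschitz operators in finite dimensions (Ou et al. 2026), or continuous operators with a linesearch (Muñoz García and Roldán 2026). An unbounded linear operator is nowhere continuous, so it is not covered. The closest results we know are those of Caruso and Michelangeli (2021, 2022). They proved norm convergence of conjugate gradients for unbounded nonnegative self-adjoint operators when the data $v$ are quasi-analytic, that is, $\sum_k\|S^kv\|^{-1/k}=\infty$. They deduced Krylov solvability for self-adjoint and skew-adjoint operators; see Caruso and Michelangeli (2024) for open problems on Friedrichs systems. Quasi-analytic vectors go back to Nussbaum (1965). Hasegawa (1971) and Chernoff (1972) showed that the same condition governs the generation of semigroups without any normality.

One might therefore expect quasi-analyticity to be the answer for every $S$. We show that it is not. Consider initial residuals with $\|S^kr_0\|^{1/k}=O(k\ell_k)$, where $\ell$ is an admissible weight in the sense of Sect. 2. For problem (L) we obtain the following.

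| Stepsizes | Operators | Condition | Convergence | Result |
|---|---|---|---|---|
| adaptive | all $S$ | $\sum\frac1{k\ell_k\log k}=\infty$, necessary and sufficient for the class | negative-order norm | Theorems 3.1, 4.1 |
| adaptive | normal $S$ | $\sum\frac1{k\ell_k}=\infty$ suffices | negative-order norm | Theorem 3.2 |
| prescribed | all $S$ | $\sum\frac1{k\ell_k}=\infty$ suffices | norm of $H$ | Proposition 3.2 |

In particular, for $\ell_k=\log(k+2)$ the adaptive rule can fail on a problem that prescribed diminishing stepsizes solve.

Section 2 collects notation and two inequalities. Section 3 recalls the algorithm and proves the convergence results. Section 4 constructs the counterexample and gives two illustrations.

## 2 Preliminaries

The operator $S$ is closed, and $-S$ generates a contraction semigroup (Lumer and Phillips 1961). Put

$$T=\gamma I+S,\qquad J=(I+S)^{-1},\qquad \|v\|_{-j}=\|J^jv\|,\qquad D^\infty=\bigcap_kD(S^k).$$

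The operator $T$ has a bounded inverse, and monotonicity gives $\max\{\gamma\|v\|,\|Sv\|\}\le\|Tv\|$. Both $J$ and $SJ=I-J$ are nonexpansive. Since $v-J^jv=\sum_{i<j}J^{i+1}Sv$, every $v\in D(S)$ satisfies

$$\|v\|_{-j-1}\le\|v\|_{-j},\qquad \|Sv\|_{-j-1}\le\|v\|_{-j},\qquad \|v\|\le\|v\|_{-j}+j\|Sv\|_{-1}. \tag{1}$$

If $S$ is bounded, all these norms are equivalent to $\|\cdot\|$. We call $S$ *normal* if its complexification is normal. The letters $c,C$ denote positive constants that do not depend on the running indices and may change from line to line.

A weight $\ell=(\ell_k)_{k\ge1}$ is *admissible* if it is nondecreasing, $\ell_k\ge1$ and $\ell_{k^2}\le2\ell_k$. Repeated squaring gives

$$\ell_k\le C\log(k+1),\qquad \ell_n\le2(n/k)\ell_k\quad(2\le k\le n). \tag{2}$$

By condensation,

$$\sum_{k\ge2}\frac1{k\ell_k\log k}<\infty\iff\sum_{i\ge1}\frac1{\ell_{2^{2^i}}}<\infty. \tag{3}$$

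Let $\mathcal C_\ell(S)$ be the set of $v\in D^\infty$ with $\|S^kv\|^{1/k}=O(k\ell_k)$. It is invariant under $S$, $T$ and $T^{-1}$.

The first lemma is an inequality of Landau–Kolmogorov type (cf. Gorny 1939). We include the classical proof because the size of the constant matters.

**Lemma 2.1** *For $j\ge2$ and $v\in D(S^j)$,*
$$\|Sv\|^j\le(4\mathrm ej)^j\|v\|^{j-1}\|S^jv\|.$$
*If $S$ is normal, the factor $(4\mathrm ej)^j$ can be omitted.*

*Proof* For a unit vector $w$, let $f(t)=\langle\mathrm e^{-tS}v,w\rangle$. On $[0,h]$ its Taylor polynomial of degree $j-1$ is bounded by $\|v\|+h^j\|S^jv\|/j!$. Markov's inequality says that $|Q'(0)|\le2j^2h^{-1}\max_{[0,h]}|Q|$ when $\deg Q\le j$. Hence
$$\|Sv\|\le2j^2h^{-1}\big(\|v\|+h^j\|S^jv\|/j!\big).$$
Take $h=(j/\mathrm e)(\|v\|/\|S^jv\|)^{1/j}$, or let $h\to\infty$ if $S^jv=0$. The normal case is Hölder's inequality for the spectral measure. □

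**Lemma 2.2** (Carleman's inequality; Hardy et al. 1952, Theorem 334) *For $a_k\ge0$,*
$$\sum_{k=1}^n(a_1\cdots a_k)^{1/k}\le\mathrm e\sum_{k=1}^na_k.$$

## 3 Algorithm

From now on (L) holds, so $x^\dagger=T^{-1}b$. We assume that $x_0\in D(S)$ and that the initial residual $r_0=Tx_0-b$ is a nonzero element of $D^\infty$.

**Algorithm 3.1** (Hieu et al. 2021, started with $x_{-1}=x_0$).

**Initialization:** Choose $\lambda_{-1}=\lambda_0>0$ and $\mu\in(0,\frac12)$.

**Iterative step:** Compute $x_{n+1}$ by (FRBSM), and set
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|x_{n+1}-x_n\|}{\|B(x_{n+1})-B(x_n)\|}\Big\},$$
where the quotient is $+\infty$ if its denominator vanishes.

We use the notation

$$y_n=x_n-x^\dagger,\qquad d_n=y_n-y_{n-1},\qquad e_n=\lambda_{n-1}Sd_n,\qquad r_n=Ty_n,\qquad M_k=\|S^kr_0\|,$$

$$\kappa_n=1+\gamma\lambda_n,\qquad\theta_n=\frac{\lambda_{n-1}}{\lambda_n},\qquad t_n=\sum_{k<n}\lambda_k,\qquad\Lambda_k=\prod_{i<k}\lambda_i,\qquad g_k=\Lambda_k^{1/k}.$$

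Then $y_n=p_n(S)y_0$ and $r_n=p_n(S)r_0$, where $p_{-1}=p_0=1$ and

$$\kappa_np_{n+1}(s)=\big(1-(\lambda_n+\lambda_{n-1})s\big)p_n(s)+\lambda_{n-1}s\,p_{n-1}(s). \tag{4}$$

In particular, the algorithm is well defined. Relation (4) gives

$$\kappa_nd_{n+1}=-\lambda_nr_n-e_n,\qquad\lambda_nr_{n+1}=e_{n+1}-e_n-d_{n+1}. \tag{5}$$

We call $n\ge1$ a *drop* if $\lambda_n<\lambda_{n-1}$. The stepsize rule yields

$$\lambda_n\|Sd_n\|\le\mu\|d_n\|,\quad\text{with equality and } d_n\neq0\text{ if }n\text{ is a drop.} \tag{6}$$

Finally, we fix the constants
$$\varepsilon=\frac{1-4\mu^2}8,\qquad\delta=\frac\varepsilon4,\qquad q_0=\lceil1/\delta\rceil,\qquad q=q_0+1.$$
The exponent $q$ depends only on $\mu$ and has not been optimized.

### 3.1 Convergence of Algorithm 3.1

Lemmas 3.1 and 3.2 hold for *any* positive nonincreasing stepsizes and any sequence $y_n=p_n(S)v$ with $v\in D^\infty$. Define

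$$W_n=\|y_n-e_n\|^2+\|e_n\|^2+\varepsilon\lambda_n^2\|r_n\|^2.$$

This modifies the Lyapunov functions of Malitsky and Tam (2020) and Hieu et al. (2021) so that it also controls the next increment.

**Lemma 3.1** *We have $\|y_n\|^2\le2W_n$ and $2\delta\|d_{n+1}\|^2\le W_n$. If $T$ is $\sigma$-strongly monotone and $0\le\beta\le\min\{\sigma,\varepsilon/(2\lambda_n)\}$, then*

$$(1+\beta\lambda_n)W_{n+1}\le W_n-\delta\|d_{n+1}\|^2+\tau\big(\|e_{n+1}\|^2-\mu^2\|d_{n+1}\|^2\big), \tag{7}$$

*where $\tau=2+6\varepsilon<3$.*

*Proof* The first bound is clear. The second follows from
$$\|d_{n+1}\|^2\le(\lambda_n\|r_n\|+\|e_n\|)^2\le(1+1/\varepsilon)W_n.$$
Put $z_n=y_n-e_n$. By (5), $z_n-z_{n+1}=\lambda_nr_{n+1}$. Expanding around $y_{n+1}$, as in Solodov and Svaiter (1999), we get

$$\|z_{n+1}\|^2+2\lambda_n\langle r_{n+1},y_{n+1}\rangle=\|z_n\|^2-\|d_{n+1}+e_n\|^2+\|e_{n+1}\|^2.$$

Relation (5) also gives $\lambda_{n+1}^2\|r_{n+1}\|^2\le2\|e_{n+1}\|^2+2\|d_{n+1}+e_n\|^2$. Add $2\varepsilon$ times this inequality, and add $(1+2\varepsilon)\|e_{n+1}\|^2$ to both sides. Since $\|d_{n+1}+e_n\|^2+\|e_n\|^2\ge\frac12\|d_{n+1}\|^2$, we obtain

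$$W_{n+1}+\Big[2\sigma\lambda_n\|y_{n+1}\|^2+2\varepsilon\|e_{n+1}\|^2+\varepsilon\lambda_{n+1}^2\|r_{n+1}\|^2\Big]\le W_n-\tfrac{1-4\varepsilon}2\|d_{n+1}\|^2+\tau\|e_{n+1}\|^2.$$

The bracket is at least $\beta\lambda_nW_{n+1}$, because $W_{n+1}\le2\|y_{n+1}\|^2+3\|e_{n+1}\|^2+\varepsilon\lambda_{n+1}^2\|r_{n+1}\|^2$. Finally, $\frac{1-4\varepsilon}2-\tau\mu^2=2\varepsilon-6\varepsilon\mu^2\ge\delta$. □

In the rest of this section,
$$\beta=\min\Big\{\gamma,\frac\varepsilon{2\lambda_0}\Big\},\qquad\Pi_n=\prod_{k<n}(1+\beta\lambda_k)\ge\mathrm e^{\beta t_n/2}.$$

The next lemma replaces the Lipschitz condition. Its important feature is that no factor $C^n$ appears.

**Lemma 3.2** *With $K=(6/\delta)^{1/2}$ and $C$ independent of $n$ and $v$,*

$$\Pi_n^{1/2}\|p_n(S)v\|\le C\max_{0\le k\le n}K^k\Lambda_k\big(\|S^kv\|+\|S^{k+1}v\|\big).$$

*Proof* Let $W_m^k$ be the energy of the sequence $p_m(S)S^kv$, and put $D_m^k=\|S^kd_{m+1}\|^2$. Lemma 3.1 gives $\delta D_m^k\le W_m^k$ and

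$$(1+\beta\lambda_m)W_{m+1}^k\le(W_m^k-\delta D_m^k)+3\lambda_m^2D_m^{k+1}.$$

Define
$$c_{m,k}=(3/\delta)^k(\lambda_m\cdots\lambda_{m+k-1})^2,\qquad F_m=\sum_{k=0}^{n-m}c_{m,k}W_m^k.$$
Then $c_{m+1,k}\le c_{m,k}$ and $3\lambda_m^2c_{m+1,k}=\delta c_{m,k+1}$. Hence, for $m<n$,

$$(1+\beta\lambda_m)F_{m+1}\le\sum_{k=0}^{n-m-1}c_{m,k}(W_m^k-\delta D_m^k)+\sum_{k=1}^{n-m}c_{m,k}\delta D_m^k\le F_m.$$

Thus $\Pi_nW_n^0\le F_0=\sum_{k\le n}2^{-k}K^{2k}\Lambda_k^2W_0^k$. It remains to note that $W_0^k=\|S^kv\|^2+\varepsilon\lambda_0^2\|TS^kv\|^2$. □

We return to Algorithm 3.1. Since $\|S^{j+1}d_n\|\le\|S^j(r_n-r_{n-1})\|$, Lemma 3.2 with $v=S^jr_0$ gives

$$\|S^{j+1}d_n\|\le C\max_{0\le k\le n}K^k\Lambda_k(M_{k+j}+M_{k+j+1}). \tag{8}$$

**Proposition 3.1** *The iterates of Algorithm 3.1 satisfy*

$$\|y_n\|+\lambda_n\|r_n\|\le C\lambda_n^{-q_0}\mathrm e^{-ct_n},\qquad\|y_n\|_{-q_0}\le C\mathrm e^{-ct_n}.$$

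*Proof* By (6), $\|e_{n+1}\|\le\mu\theta_{n+1}\|d_{n+1}\|$. Moreover, $\tau\mu^2\le1$ and $\|d_{n+1}\|^2\le q_0(W_n-\delta\|d_{n+1}\|^2)$. So (7) and Bernoulli's inequality give

$$(1+\beta\lambda_n)W_{n+1}\le\theta_{n+1}^{2q_0}\big(W_n-\delta\|d_{n+1}\|^2\big).$$

Hence $\Pi_n\lambda_n^{2q_0}W_n$ is nonincreasing, which proves the first estimate. It also follows that $\Sigma_0<\infty$, where

$$\Sigma_j=\sum_n\Pi_n\lambda_n^{2(q_0-j)}\|d_{n+1}\|_{-j}^2.$$

For $1\le j\le q_0$, apply (7) to the sequence $J^jy_n$, with energy $W_n^{[j]}$. By (1), $\|e_{n+1}\|_{-j}\le\lambda_n\|d_{n+1}\|_{-j+1}$. Multiplying by $\Pi_n\lambda_n^{2(q_0-j)}$ and summing over $n$, we see that both $\delta\Sigma_j$ and $\sup_n\Pi_n\lambda_n^{2(q_0-j)}W_n^{[j]}$ are at most $C+3\Sigma_{j-1}$. Induction up to $j=q_0$ gives the second estimate. □

**Theorem 3.1** *Assume (L). Let $\ell$ be admissible with $\sum_{k\ge2}1/(k\ell_k\log k)=\infty$, and let $r_0\in\mathcal C_\ell(S)$. Then, for every $\lambda_0>0$ and $\mu\in(0,\frac12)$, Algorithm 3.1 satisfies $\|x_n-x^\dagger\|_{-q}\to0$.*

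*Proof* Suppose that the conclusion fails. By Proposition 3.1, $\sum\lambda_n<\infty$. Hence $n\lambda_n\to0$, there are infinitely many drops, and $kg_k\le t_k\le C$.

Proposition 3.1 and (1) give $\|r_n\|_{-q}\le C$ and $\|e_n\|_{-q}\le C\lambda_{n-1}$. By the second relation in (5), $J^qy_n$ converges, and its limit is nonzero. As $J$ is injective and $\|r_n\|_{-j}\ge\gamma\|y_n\|_{-j}$, there is $\eta>0$ such that $\|r_n\|_{-q-2}\ge2\eta$ for all large $n$. Put $\pi_n=\lambda_{n-3}^2$. The first relation in (5), used twice, gives

$$\|d_n\|_{-q}\le C\lambda_{n-2},\qquad\|d_n\|_{-q-1}\le C(\lambda_{n-1}+\pi_n). \tag{9}$$

Call $n$ *singular* if $\kappa_{n-1}\|d_n\|<\eta\lambda_{n-1}$. At such an index the reflection term has almost cancelled the forward step, so (6) gives little control of the stepsize. We exclude this in the first three of four claims.

**Claim 1:** If $n$ is large and $n+1$ is singular, then $n$ is a drop and $\lambda_n<n^{-3}$. Moreover, there are infinitely many nonsingular indices.

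*The proof of Claim 1.* By (5), $\|r_n+\theta_nSd_n\|<\eta$. Therefore

$$\tfrac12\|r_n\|_{-j}\le\theta_n\|Sd_n\|_{-j}\le\tfrac32\|r_n\|_{-j}\qquad(0\le j\le q+2). \tag{10}$$

Taking $j=q+2$ and using (1) and (9), we find

$$1/\theta_n\le C(\lambda_{n-1}+\pi_n). \tag{11}$$

Thus $\theta_n$ is large, and $n$ is a drop. From (6), and from (10) with $j=0,1$,

$$\|d_n\|\le C\lambda_n\|r_n\|/\theta_n,\qquad2\eta\le\|r_n\|_{-1}\le2\theta_n\|d_n\|\le C\lambda_n\|r_n\|. \tag{12}$$

Now $e_{n-1}=e_n-d_n-\lambda_{n-1}r_n$ by (5), and $\|e_n\|_{-j}\le\frac32\lambda_n\|r_n\|_{-j}$ by (10). Together with (11) and (12), this yields

$$\|e_{n-1}\|\ge\tfrac12\lambda_{n-1}\|r_n\|,\qquad\|e_{n-1}\|_{-1}\le C\lambda_n\|r_n\|(\lambda_{n-1}+\pi_n).$$

Apply (6) at index $n-1$, followed by (1), (9) and (12):

$$\lambda_{n-1}\|e_{n-1}\|\le\lambda_{n-2}\|d_{n-1}\|\le C\pi_n+q\|e_{n-1}\|_{-1}\le C\lambda_n\|r_n\|(\lambda_{n-1}+\pi_n).$$

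It follows that $\lambda_{n-1}\theta_n\le C(\lambda_{n-1}+\pi_n)$. Since $\theta_n$ is large, $\lambda_{n-1}\theta_n\le C\pi_n$. Then (11) gives $1/\theta_n\le C\pi_n$, and
$$\lambda_n=(\lambda_{n-1}\theta_n)\theta_n^{-2}\le C\lambda_{n-3}^6<n^{-3}.$$

Finally, (10) and (12) give $\|r_n-r_{n-1}\|=\|Td_n\|\le C\|r_n\|/\theta_n$. Hence $\lambda_n\|r_n\|\le\frac12\lambda_{n-1}\|r_{n-1}\|$. If all large indices were singular, then $\lambda_n\|r_n\|\to0$, contrary to (12).

**Claim 2:** Let $j$ be large, and let $n$ be a nonsingular drop with $\lambda_n<j^{-3}$. Then some $k$ with $j<k\le n$ satisfies $kg_k\ge c/\ell_{2k}$.

*The proof of Claim 2.* We have $\|d_n\|\ge c\lambda_n$. By (6) and Lemma 2.1,

$$\|S^{j+1}d_n\|\ge\Big(\frac{\mu}{4\mathrm e(j+1)\lambda_n}\Big)^{j+1}\|d_n\|\ge\Big(\frac c{j\lambda_n}\Big)^j\ge(cj^2)^j.$$

Compare this with (8), using $M_i+M_{i+1}\le(Ci\ell_i)^i$ and $(k+j)^{k+j}\le2^{k+j}k^kj^j$. For some $0\le k\le n$ we obtain

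$$1\le(Ckg_k\ell_{k+j})^k\,(C\ell_{k+j}/j)^j,$$

where the first factor is $1$ if $k=0$. If $k\le j$, the right-hand side is at most $(C\ell_{2j}^2/j)^j$, which is less than $1$ by (2). So $k>j$. Since $(x/j)^j\le\mathrm e^x$, the second factor is at most $\mathrm e^{C\ell_{2k}}\le C^k$. The claim follows.

**Claim 3:** All large indices are nonsingular.

*The proof of Claim 3.* Claim 2 with $j=n$ shows that every large nonsingular drop satisfies $\lambda_n\ge n^{-3}$. By Claim 1, a large nonsingular index is therefore followed by a nonsingular index. There are arbitrarily large nonsingular indices, so induction applies.

**Claim 4:** $\sum_i1/\ell_{2^{2^i}}<\infty$.

*The proof of Claim 4.* For large $j$, let $n$ be the last drop not exceeding $j^3$. It is nonsingular, and $\lambda_n=\lambda_{j^3}<j^{-3}$. Claim 2 provides $k\in(j,j^3]$ with $kg_k\ge c/\ell_{j^4}\ge c/(4\ell_j)$. The sequence $(g_m)$ is nonincreasing, so

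$$\sum_{j/2<m\le j^3}g_m\ge\frac{kg_k}2\ge\frac c{\ell_j}.$$

For $j=2^{4^i}$ these ranges are disjoint. Lemma 2.2 gives $\sum g_m<\infty$, hence $\sum_i1/\ell_{2^{4^i}}<\infty$. Monotonicity of $\ell$ proves the claim.

By (3), Claim 4 contradicts the hypothesis. □

With prescribed stepsizes the logarithm disappears.

**Proposition 3.2** *Assume (L), and let $\ell$ be admissible with $\sum1/(k\ell_k)=\infty$. Put*
$$h_k=\Big(\sum_{i\le k}\frac1{i\ell_i}\Big)^{-1},\qquad\lambda_{k-1}=\frac{h_k}{k\ell_k}.$$
*Then (FRBSM) with $x_{-1}=x_0$ satisfies $\|x_n-x^\dagger\|\to0$ for every $S$ and every $r_0\in\mathcal C_\ell(S)$.*

*Proof* The stepsizes decrease, $h_k\to0$, and $\sum\lambda_k=\infty$ by the Abel–Dini theorem. By (2), $k\ell_k\le C(k/i)^2\,i\ell_i$ for $1\le i\le k$. Hence $\Lambda_k(k\ell_k)^k\le C^kh_1\cdots h_k$. As $y_0\in\mathcal C_\ell(S)$, the right-hand side in Lemma 3.2 with $v=y_0$ is bounded in $n$. Since $\Pi_n\to\infty$, the result follows. □

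### 3.2 Convergence rate for normal operators

Put
$$\rho_k=(M_0/M_k)^{1/k}\in(0,\infty],\qquad\Theta_n=\sum_{k=1}^n\rho_k.$$
For normal $S$ the sequence $(\rho_k)$ is nonincreasing. We first record how $p_n$ behaves at large arguments.

**Lemma 3.3** *Let the stepsizes be positive and nonincreasing, $n\ge1$, $s\in\mathbb C$ and $\lambda_{n-1}|s|\ge8\kappa_0$. Then $|p_{k+1}(s)|\ge4|p_k(s)|>0$ for $0\le k\le n$, and*

$$|p_{n+1}(s)-p_n(s)|\ge\frac{\lambda_{n-1}|s|}{4\kappa_0}\,|p_n(s)-p_{n-1}(s)|.$$

*Proof* We have $\kappa_0|p_1|\ge\lambda_0|s|-1$. Inductively, (4) gives
$$\kappa_0|p_{k+1}|\ge\big(\tfrac34\lambda_{k-1}|s|-1\big)|p_k|\ge\tfrac58\lambda_{k-1}|s||p_k|\ge5\kappa_0|p_k|.$$
For the last assertion use $|p_{n+1}-p_n|\ge\frac34|p_{n+1}|$ and $|p_n-p_{n-1}|\le\frac54|p_n|$. □

**Theorem 3.2** *Assume (L) with $S$ normal, and let $\nu$ be the spectral measure of $r_0$. Algorithm 3.1 has the following properties.*

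(i) *If $\sum\rho_k=\infty$, then $\|x_n-x^\dagger\|_{-q}\to0$.*

(ii) *Suppose that $\operatorname{supp}\nu$ is unbounded and has a finite accumulation point. Then, for large $n$,*
$$c\Theta_n\le t_n\le C\Theta_n,\qquad c\,\mathrm e^{-C\Theta_n}\le\|x_n-x^\dagger\|_{-q}\le C\mathrm e^{-c\Theta_n}.$$
*In particular, $\sum\rho_k=\infty$ is then also necessary.*

(iii) *Under the assumptions of* (ii), *if $k\rho_k\to\infty$, the same error bounds hold in the norm of $H$.*

*Proof* By homogeneity we may take $M_0=1$. Let $E$ be the spectral resolution of $S$; it is supported in $\operatorname{Re}s\ge0$.

**Claim 1:** $\lambda_n\le C(\rho_n+2^{-n})$.

*The proof of Claim 1.* Fix $n$ and put $N_j=\max_{0\le k\le n-j}2^{-k}\|S^jr_k\|$. By (4), for $k\le n-j-1$,

$$\|S^{j+1}r_k\|\le\|S^{j+1}r_{k-1}\|+3\kappa_02^kN_j/\lambda_n,$$

where the first term is absent if $k=0$. Hence $N_{j+1}\le6\kappa_0N_j/\lambda_n$. Proposition 3.1 gives $N_0\le C\lambda_n^{-q}$. Therefore $M_n=N_n\le C^n\lambda_n^{-n-q}$. If $\lambda_n\ge2^{-n}$, this implies $\lambda_n\le C\rho_n$.

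**Claim 2:** If $\lambda_n\to0$, one of the following holds.

(a) There is a compact set $G$ with $\nu(G)>0$ on which $p_n/p_{n-1}\to1$ uniformly and $|p_n|\ge c\,\mathrm e^{-Ct_n}$ for large $n$.

(b) The set $\operatorname{supp}\nu$ has no finite accumulation point, and $\|y_n\|_{-q}\to0$.

*The proof of Claim 2.* Fix $a>0$, and choose $N$ with $(\gamma+2a)\lambda_{N-1}\le\frac12$. Let $\tilde p_n$ solve (4) with $\tilde p_{N-1}=\tilde p_N=1$. On $|s|\le a$, induction gives

$$|\tilde p_{n+1}-\tilde p_n|\le(\gamma+2a)\lambda_{n-1}|\tilde p_n|\le\tfrac12|\tilde p_n|\le|\tilde p_{n+1}|\qquad(n\ge N).$$

So $\tilde p_{n+1}/\tilde p_n\to1$ uniformly, $2^{-n}\le|\tilde p_n|\le2^n$, and $|\tilde p_n|\ge c\,\mathrm e^{-Ct_n}$.

The determinant $\Delta_n=p_{n+1}\tilde p_n-p_n\tilde p_{n+1}$ satisfies $\kappa_n\Delta_n=-\lambda_{n-1}s\Delta_{n-1}$, so it is $O(16^{-n})$. Consequently $p_n/\tilde p_n=P+O(4^{-n})$ uniformly. Here $P$ is holomorphic in $|s|<a$, and $P(0)=p_N(0)>0$.

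If $\nu\{|s|<a:P(s)\ne0\}>0$ for some $a$, a compact subset of this set with positive measure gives (a). Otherwise, in every such disc $\operatorname{supp}\nu$ consists of zeros of $P$, which are isolated, and $p_n=O(2^{-n})$ at these points. Splitting the spectrum at $|s|=a$, we get
$$\limsup_n\|y_n\|_{-q}\le a^{-1}\sup_n\|y_n\|_{-q_0}.$$
Letting $a\to\infty$ gives (b).

**Claim 3:** In case (a), $\|d_{n+1}\|\ge c\lambda_n\mathrm e^{-Ct_n}$ for large $n$.

*The proof of Claim 3.* Since $\|E(G)r_n\|\ge c\,\mathrm e^{-Ct_n}$, it suffices to prove $\|d_{n+1}\|\ge c\lambda_n\|E(G)r_n\|$.

If $\theta_n\le16\kappa_0/\mu$, then on $G$ we have
$$\lambda_{n-1}|s||p_n-p_{n-1}|\le\tfrac12\lambda_n|\gamma+s||p_n|$$
for large $n$. The bound then follows from (5).

Otherwise $n$ is a drop and $\|e_n\|>16\kappa_0\|d_n\|$. The part of $e_n$ in the region $\lambda_{n-1}|s|<8\kappa_0$ has norm at most $\frac12\|e_n\|$. Lemma 3.3, applied in the complementary region, gives $\|d_{n+1}\|\ge\|e_n\|/(8\kappa_0)$. By (5), $\lambda_n\|r_n\|\le9\kappa_0\|d_{n+1}\|$.

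**Claim 4:** In case (a), for large $N$ we have $\rho_{2N+1}\le C(g_N+2^{-N})$ and $\lambda_N\ge c\rho_{2N+1}^3$.

*The proof of Claim 4.* Let $n\le N$ be the last drop, so $\lambda_n=\lambda_N$. By Claim 3, $\|d_n\|\ge c^N\lambda_N$. The normal case of Lemma 2.1 and (6) give $\|S^{N+1}d_n\|\ge(c/\lambda_N)^N$.

Write $\rho=\rho_{2N+1}$. The existence of a drop forces $Sr_0\neq0$, so $\rho\le\rho_1<\infty$. Since $M_i\le\rho^{-i}$ for $i\le2N+1$, (8) provides $k\le N$ such that

$$c^N\rho\le\lambda_N^N\Lambda_k\,\rho^{-k-N}\le(g_N/\rho)^{k+N}.$$

If $\rho\ge2^{-N}$, this gives $g_N\ge c\rho$. The first inequality and $\Lambda_k\rho^{-k}\le(C/\rho)^N$ give $\lambda_N\ge c\rho^3$. This proves Claim 4.

By Claim 4 and Lemma 2.2, case (a) implies $\Theta_n\le Ct_n$.

For (i), Proposition 3.1 settles the case $\sum\lambda_n=\infty$. If $\sum\lambda_n<\infty$, then case (a) is impossible, so (b) holds.

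For (ii), unbounded support gives $\rho_n\to0$. By Claim 1, $\lambda_n\to0$ and $t_n\le C\Theta_n$. Case (b) is excluded by assumption. The error bounds follow from (a) and Proposition 3.1.

For (iii), we have $\Theta_n/\log n\to\infty$, and $\lambda_n\ge cn^{-3}$ by Claim 4. The first estimate of Proposition 3.1 finishes the proof. □

**Remark 3.1** Part (ii) is the counterpart, for unbounded normal $S$, of the bound $\lambda_n\ge\min\{\lambda_0,\mu/L\}$ in Hieu et al. (2021). On average the algorithm behaves as if its Lipschitz constant at step $k$ were $(\|S^kr_0\|/\|r_0\|)^{1/k}$.

## 4 A counterexample and illustrations

We now show that the logarithm in Theorem 3.1 is necessary. The construction uses blocks that lower the stepsize, near iteration $n$, to about $1/n$ times the level that the smoothness of the data would allow. The stepsize cannot increase again, so the loss lasts until about iteration $n^2$.

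Let $H_n$ be the space of real polynomials in $w$ of degree less than $n$, with the Euclidean norm of the coefficients. Let $Z_n$ be multiplication by
$$\frac{1+w}{1-w}=1+2w+2w^2+\cdots\pmod{w^n},$$
and put $v_n=2^{-n}(1-w)^{n-1}$. Then $\langle Z_nx,x\rangle=(\sum_jx_j)^2\ge0$ and $\|Z_n\|\le2n$.

**Lemma 4.1** *Let $n\ge100$, $R>0$, and let $p$ be a real polynomial.*

(i) *With $\Omega_R=\{s:|s|\le2R,\ \operatorname{Re}s\ge R/2\}$, we have $\|p(RZ_n)v_n\|\le2^n\max_{\Omega_R}|p|$.*

(ii) *Suppose that $p$ has degree $k\le n+3$, leading coefficient $a$, and all its zeros in $|s|\le R/2$. If $k<n$, then $\|p(RZ_n)v_n\|\le|a|R^k$. If $k\ge n$, then*
$$c_0|a|R^kn^{k-n+1/2}\le\|p(RZ_n)v_n\|\le8|a|R^kn^{k-n+1/2},$$
*where $c_0\in(0,1]$ is an absolute constant.*

*Proof* (i) On $|w|=\frac13$ we have $R\frac{1+w}{1-w}\in\Omega_R$ and $|v_n|\le(2/3)^n$. By Parseval's identity on this circle, the first $n$ Taylor coefficients of $p(R\frac{1+w}{1-w})v_n$ have norm at most $3^n(2/3)^n\max_{\Omega_R}|p|$.

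(ii) Let $R\zeta_j$ be the zeros of $p$. Modulo $w^n$,

$$p(RZ_n)v_n=aR^k2^{k-n}Q(w)(1-w)^{n-1-k},\qquad Q(w)=\prod_{j=1}^k\frac{(1-\zeta_j)+(1+\zeta_j)w}2.$$

The coefficients $Q_l$ of $Q$ are nonnegative. Indeed, real factors have this property, and a conjugate pair contributes a positive multiple of $|1-\zeta|^2+2(1-|\zeta|^2)w+|1+\zeta|^2w^2$. Also $\sum Q_l=Q(1)=1$. For $k<n$, the assertion follows by estimating the $\ell^1$ norm of the product.

For $k=n+i$ with $0\le i\le3$, the coefficient of $w^m$ in $Q(w)(1-w)^{-i-1}$ is
$$\sum_{l\le m}Q_l\binom{m-l+i}i.$$
It is at most $n^i$ for $m<n$, which gives the upper bound. Next, $\sum lQ_l=Q'(1)\le3k/4\le0.8n$, so $\sum_{l\le0.9n}Q_l\ge\frac19$. Each coefficient with $0.95n\le m<n$ is therefore at least $(0.05n)^i/54$. This gives the lower bound. □

**Theorem 4.1** *Let $\gamma>0$, $\mu\in(0,\frac12)$, and let $\ell$ be admissible with $\sum_{k\ge2}1/(k\ell_k\log k)<\infty$. For every sufficiently small $\lambda_0>0$ there are a problem (L) in a separable Hilbert space and a starting point with $r_0\in\mathcal C_\ell(S)$ such that Algorithm 3.1 satisfies*

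$$\sum_n\lambda_n<\infty,\qquad\inf_{n,j\ge0}\|x_n-x^\dagger\|_{-j}>0.$$

*Proof* In this proof $c$ and $C$ depend only on $\gamma,\mu,\ell$. Put
$$\Gamma=640/\mu,\qquad C_1=16/c_0,\qquad\omega_i=\ell_{2^{2^i}}.$$
Then $\omega_{i+1}\le2\omega_i$, and $\sum1/\omega_i<\infty$ by (3). Starting from $L_0=1/\lambda_0$, define

$$R_i=\Gamma L_{i-1},\qquad n_i=\lceil R_i/\omega_i\rceil,\qquad L_i=2n_iR_i\qquad(i\ge1).$$

Taking $\lambda_0$ small makes $n_1$ as large as needed and ensures $\kappa_0\le2$ and $R_1\ge\max\{\gamma,\omega_1\}$. By induction,

$$n_i\le\frac{2R_i}{\omega_i},\qquad n_{i+1}\ge\frac{\Gamma n_i^2}2,\qquad n_i\ge2^{2^i},\qquad R_i\le n_i\ell_{n_i}\le n_i^2. \tag{13}$$

Let
$$H=\mathbb R\oplus\bigoplus_{i\ge1}H_{n_i},\qquad S=0\oplus\bigoplus_{i\ge1}R_iZ_{n_i},\qquad b=0,$$
where $S$ has its natural domain. Then $S$ is maximally monotone, its $i$-th block has norm at most $L_i$, and $x^\dagger=0$.

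The starting point must be matched to the stepsizes that it will produce. We do this by a fixed point argument. Let $\mathcal K$ be the set of nonincreasing sequences $(\lambda_k)_{k\ge0}$, with the given $\lambda_0$, such that

$$\lambda_{n_i}\ge\frac\mu{2L_{i-1}},\qquad\lambda_{n_i+2}\le\frac{C_1}{L_i}\qquad(i\ge1). \tag{14}$$

This set is nonempty, convex and compact in the product topology. Every sequence in $\mathcal K$ satisfies

$$\lambda_kR_i\ge320\quad(k\le n_i),\qquad\lambda_kR_i\le C_1\Gamma\quad(k\ge n_i-1), \tag{15}$$

and
$$\sum_k\lambda_k\le\lambda_0(n_1+2)+C_1\sum_{i\ge1}\frac{n_{i+1}}{L_i}\le C\sum_i\frac1{\omega_i}\le C.$$
Thus $c\le p_k(0)\le1$ for all $k$.

Fix a sequence in $\mathcal K$, and let $a_k$ be the modulus of the leading coefficient of $p_k$. Then $a_0=1$ and $\lambda_{k-1}/2\le a_{k+1}/a_k\le2\lambda_{k-1}$. Define

$$\alpha_i=\big(n_i^2a_{n_i}R_i^{n_i+1}\big)^{-1},\qquad x_0=(1,\alpha_1v_{n_1},\alpha_2v_{n_2},\dots).$$

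Run (FRBSM) from $x_0$ with the fixed stepsizes, and let $d_k^i$ be the component of $d_k$ in $H_{n_i}$.

When one block is considered, we write $n,R,\alpha$ for $n_i,R_i,\alpha_i$, and put $u_k=\alpha a_kR^k$. By (15),

$$u_n=\frac1{n^2R},\qquad u_{k+1}\ge16u_k\quad(k\le n+1),\qquad u_{n+2}\le Cu_n. \tag{16}$$

By (15) and Lemma 3.3, the polynomials $p_k$ and $p_k-p_{k-1}$ have all their zeros in $|s|<R/2$ for $1\le k\le n+2$.

**Claim 1:** We have $x_0\in\mathcal C_\ell(S)$, and each $S^kx_0$ depends continuously on the sequence in $\mathcal K$.

*The proof of Claim 1.* By (16), $\alpha_i\le16^{-n_i}$. Lemma 4.1(i) gives $\|S^kx_0\|\le\sum_i8^{-n_i}(2R_i)^k$ for $k\ge1$.

Let $k\ge2$. If $n_i\le k$, then $R_i\le k\ell_k$. If $n_i>k$, then (2) and (13) give $R_i\le2k\ell_k(n_i/k)^2$, and $(n_i/k)^{2k}\le\mathrm e^{n_i}$. Hence
$$\|S^kx_0\|\le(4k\ell_k)^k\sum_i(\mathrm e/8)^{n_i}.$$
Each $\alpha_i$ is continuous on $\mathcal K$, and these series converge uniformly. This proves continuity.

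**Claim 2:** For $1\le k\le n_i$,
$$\|d_k^i\|\le8n_i^{-3/2}/R_i,\qquad\|Sd_k^i\|\le8n_i^{-1/2}.$$
For $k=n_i+2$,
$$\|d_k^i\|\ge c_0n_i^{1/2}/R_i,\qquad\|Sd_k^i\|\ge(L_i/C_1)\|d_k^i\|.$$

*The proof of Claim 2.* Apply Lemma 4.1(ii) to $\alpha(p_k-p_{k-1})$ and to $\alpha s(p_k-p_{k-1})$. For $k\le n$ the two norms are at most $8u_nn^{1/2}$ and $8u_nRn^{3/2}$. For $k=n+2$, the first norm lies between $c_0u_{n+2}n^{5/2}$ and $8u_{n+2}n^{5/2}$, and the second is at least $c_0u_{n+2}Rn^{7/2}$. Now use (16).

**Claim 3:** For $k\ge n_{i+1}+2$, we have $\|d_k^i\|\le\lambda_{k-2}\mathrm e^{-n_i}$.

*The proof of Claim 3.* Let $s\in\Omega_R$. The location of the zeros gives
$$\alpha|p_k(s)|\le u_k(5/2)^k\le C3^n\qquad(k\le n+2).$$
Apply Lemma 3.1 in $\mathbb C=\mathbb R^2$, with the operator of multiplication by $s$ and the sequence $\alpha p_k(s)$. Its energy satisfies $W_{n+2}\le C9^n$ by (15).

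For $k\ge n+2$ we have $\lambda_k|s|\le C_1/n\le\min\{\mu,\varepsilon\}$. So the last term in (7) is nonpositive, and $\beta=R/2$ is permitted. Therefore $W_{k+1}\le\mathrm e^{-\lambda_kR/4}W_k$. By (13) and (14),

$$\sum_{k=n+2}^{n_{i+1}-1}\frac{\lambda_kR}4\ge\frac{n_{i+1}}2\cdot\frac{\mu R}{8L_i}\ge\frac{\mu\Gamma n}{64}=10n.$$

Thus $\alpha|p_k(s)|\le C3^n\mathrm e^{-5n}$ for $k\ge n_{i+1}$. By (4) and Lemma 4.1(i), for $k\ge n_{i+1}+2$,
$$\|d_k^i\|\le C\lambda_{k-2}R\,6^n\mathrm e^{-5n}.$$
Since $R\le n^2$ and $n$ is large, the claim follows.

**Claim 4:** The formula
$$\lambda_k'=\min\Big\{\lambda_0,\ \min_{1\le j\le k}\frac{\mu\|d_j\|}{\|Sd_j\|}\Big\}$$
defines a continuous map of $\mathcal K$ into itself.

*The proof of Claim 4.* The first coordinate of $d_k$ has modulus $\gamma\lambda_{k-1}p_k(0)\ge c\lambda_{k-1}>0$. Continuity therefore follows from Claim 1. It remains to verify (14) for $(\lambda_k')$.

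Let $1\le k\le n_i$. The blocks before the $i$-th have norm at most $L_{i-1}$, and Claim 2 controls the others. Hence
$$\|Sd_k\|\le L_{i-1}\|d_k\|+16n_1^{-1/2}.$$
Also $L_{i-1}\|d_k\|\ge cL_{i-1}\lambda_{k-1}\ge c\mu/2$. As $n_1$ is large, $\|Sd_k\|\le2L_{i-1}\|d_k\|$. This gives the first inequality in (14).

Now let $k=n_i+2$. The first coordinate of $d_k$ has modulus at most $\gamma\lambda_{n_i}$. By Claim 3, the earlier blocks contribute at most $\lambda_{n_i}$. By Claim 2, the later blocks contribute at most $1/R_i$. In view of (15), the sum of these three contributions is at most $C/R_i$. By Claim 2, this is at most $\|d_k^i\|$ when $n_1$ is large. Consequently
$$\frac{\mu\|d_k\|}{\|Sd_k\|}\le\frac{2\mu\|d_k^i\|}{\|Sd_k^i\|}\le\frac{C_1}{L_i},$$
which gives the second inequality in (14). This proves Claim 4.

By the Schauder–Tychonoff theorem (Rudin 1991, Theorem 5.28), a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. At a fixed point of our map, the chosen stepsizes are exactly those that Algorithm 3.1 generates from $x_0$. They are summable, and $r_0=Tx_0\in\mathcal C_\ell(S)$. For all $n$ and $j$, the first coordinate of $J^jx_n$ is $p_n(0)\ge c$. □

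*Example 1.* The weights $\ell_k=1$ (analytic data) and $\ell_k=\log\log(k+16)$ satisfy the hypothesis of Theorem 3.1. For such data Algorithm 3.1 converges in $\|\cdot\|_{-q}$ for every $S$, including the transport operator of Sect. 1. The weight $\ell_k=\log(k+2)$ falls under Theorem 4.1, although its class consists of quasi-analytic vectors. On the resulting problem Algorithm 3.1 fails, while the stepsizes of Proposition 3.2 give convergence in norm.

*Example 2.* Let $S=d/dt$ in $L^2(\mathbb R)$, so that $\|\cdot\|_{-q}$ is the norm of the Sobolev space $H^{-q}$. Let $r_0$ have Fourier transform $\mathrm e^{-|\xi|^a}$ with $a>0$. Then $\rho_k$ is of order $k^{-1/a}$, and Theorem 3.2 gives three regimes.

- For $a<1$, the iterates do not converge to the solution in $H^{-q}$.
- For $a=1$, the $H^{-q}$ error lies between two negative powers of $n$.
- For $a>1$, the $L^2$ error tends to zero, and the logarithm of its reciprocal is of order $n^{1-1/a}$.

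## 5 Conclusions

For the linear problem (L), the stepsize rule of Hieu, Anh and Muu does not need a finite Lipschitz constant. Smoothness of the initial residual can take its place, with convergence in a negative-order norm. Over all maximally monotone linear operators, the exact condition on an admissible class is $\sum1/(k\ell_k\log k)=\infty$. This is stronger by one logarithm than the Denjoy–Carleman condition, which suffices for normal operators and for prescribed stepsizes. The results do not cover nonlinear operators or $\gamma=0$, and we have not determined the smallest possible exponent $q$.
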